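# The Critical Cost of Information-Sharing among Rational Agents Learning a Fixed Target

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider randomly paired agents that estimate a fixed Gaussian vector of size $M$ from direct observations in white Gaussian noise of power $\sigma^2$. Each agent pays a cost $c$ per transmitted packet and discounts the future by $\delta$. The agents are fully rational and decide freely whether to transmit, while the content of a packet is set by the protocol and cannot be falsified. Since the value of information vanishes as learning proceeds, backward induction suggests that no agent will ever share. We show that this happens only above a critical cost. For $M\ge2$ and $\delta\ge1/2$, the critical cost has the order $\sigma^2\min\{M,1/(1-\delta)\}$, with constants that depend only on the network size and the smallest pairing probability. Above it, no packet is sent in any Nash equilibrium of any protocol. When $c$ is a sufficiently small fraction $\gamma$ of this order, we construct an exact Nash equilibrium whose cost to each agent is within a factor $1+O(\sqrt\gamma)$ of the optimum under free communication. We also show that every cooperative equilibrium uses data-dependent decisions, has no last transmission time, and dies out at an exponential rate.

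## I. Introduction

Agents in an adaptive network learn faster when they share information [2]. When transmissions are costly and the agents are self-interested, an agent will transmit only if it expects to be repaid with information later. Yu, van der Schaar, and Sayed [1] formulated this problem for randomly paired agents with a common, fixed target. They observed that it differs from a conventional repeated game because the benefit of sharing depreciates as the estimates improve, and they proposed a reputation protocol. Their agents are boundedly rational: each acts as if its current estimate and partner will persist, and its beliefs are a prescribed function of the reputation scores. Their analysis concerns mean-square stability rather than equilibria. It leaves open whether any protocol can induce agents that do foresee the depreciation to cooperate.

There is a simple reason to expect a negative answer. At time $t$, an agent can attain a mean-square error of about $M\sigma^2/t$ on its own. Eventually, all future help is worth less than one transmission. No agent should transmit after that time, hence none should transmit just before it, and cooperation unravels back to the first instant.

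The existing theory does not settle the question. The repeated-game models of sharing in [3], [4] have stage payoffs that do not decay. Bernheim and Dasgupta [5] showed that cooperation can survive a vanishing future when the amount of cooperation can shrink continuously, but a fixed cost per packet cannot shrink. Two works are closer to ours. Rosenberg, Solan, and Vieille [6] proved a folk theorem for two players who trade information about finite, independent states, without assuming truthful reports. Their players receive signals only once, so uncertainty can be kept in reserve indefinitely. Ntemos, Pikramenos, and Kalouptsidis [7] studied two fully rational agents that track a finite Markov chain. They showed that sharing fails over a finite horizon, and that over an infinite horizon it can be sustained in certain regions of beliefs. Neither work treats the estimation of a fixed continuous parameter from streaming data, where an agent's posterior variance under ordinary sharing tends to zero on every sample path.

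In this work, we determine when cooperation unravels, for direct Gaussian observations and packets that cannot be falsified. The argument above bounds the benefit only on average. On exponentially rare events, two agents hold data that disagree and both remain uncertain at arbitrarily late times. We show that these events can carry the incentives of the whole network, and we determine the order of the largest cost that they can support. For $M\ge2$ and $\delta\ge1/2$, this order is $\sigma^2\min\{M,1/(1-\delta)\}$. Well below it, selfish agents can do almost as well as obedient agents that communicate for free. Well above it, no reputation scheme can produce a single transmission.

Our construction borrows three ideas. From [6] we take an open-ended final phase that repays earlier exchanges. From [7] we take cooperation that is restricted to a region of beliefs. From rational secret sharing [8], [9] we take an unpredictable last round. The new element is a secret bias on the transmitted data, combined with a stopping rule under which this secret retains its value for as long as the exchange lasts.

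**Notation**: We write $x(j)$ for entry $j$ of a vector $x$, and $\mathbf 1_B$ or $\mathbf 1\{B\}$ for the indicator of an event $B$. Logarithms are natural. The letter $C$ denotes constants that depend only on the network size $N$ and the smallest pairing probability $p$.

## II. System Model

### A. Distributed Estimation

Consider a connected network of $N\ge2$ agents. The target $w^o\in\mathbb R^M$ is drawn once from $\mathcal N(0,\sigma^2\nu^{-1}I)$, where $0<\nu\le1$. At each time $i\ge1$, agent $k$ observes the sample

$$d_{k,i}=w^o+v_{k,i},\qquad v_{k,i}\sim\mathcal N(0,\sigma^2I).\tag{1}$$

The noises are independent of each other and of $w^o$. This is the regression model of [1] with the random regressors replaced by the identity. We refer to $w^o$ and the noises as the *data*. By scaling, we set $\sigma=1$ in all derivations.

Suppose a set $\mathcal D$ of samples is collected by choices that depend only on samples already collected and on randomness independent of the data. Such choices do not affect the likelihood, so the posterior of $w^o$ is

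$$\mathcal N\Big(\frac1q\sum_{d\in\mathcal D}d,\ \frac1qI\Big),\qquad q=\nu+|\mathcal D|.\tag{2}$$

This fact also holds entry by entry. We denote by $x_{k,i}$ the posterior mean based on the samples of agent $k$ alone.

### B. Random Pairing and Transmission

At each time, the agents are matched in pairs along edges of the network, and some may remain unpaired. The matchings are i.i.d. over time and independent of the data. Every edge is selected with probability at least $p>0$. Each agent also has a private source of independent uniform random numbers, called *coins*, one of which it sees before time $1$. The *record* of an agent is everything that it has observed, together with its own transmission decisions. Time $i$ proceeds as follows.

1. Each agent learns its partner.
2. Each paired agent $k$ selects an action $a_k(i)\in\{0,1\}$ based on its record. Unpaired agents have $a_k(i)=0$.
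3. Each agent observes its new sample and a new coin.
4. Each agent with $a_k(i)=1$ pays $c>0$ and sends one packet to its partner. Packets are sent simultaneously.
5. Each agent forms an estimate $w_{k,i}$.

As in the game of [1], the action is binary and is based on information from before the current sample.

**Assumption 1 (Packet rule).** The content of a packet is a measurable function of the sender's record, including its coins. This function is fixed by the protocol and cannot be altered by the sender. The cost $c$ does not depend on the content. ∎

## III. Agent Interactions

### A. Long-Term Discounted Cost

Let $\delta\in(0,1)$, and call $h\triangleq1/(1-\delta)$ the *horizon*. Agent $k$ minimizes

$$J_k=\sum_{i\ge1}\delta^i\,\mathbb E\big[\|w^o-w_{k,i}\|^2+c\,a_k(i)\big].\tag{3}$$

An *equilibrium* is a Nash equilibrium: no agent can lower its cost by switching to any other rule for its actions and estimates. Estimates do not affect other agents, so we take $w_{k,i}$ to be the conditional mean of $w^o$ given the record of agent $k$. An equilibrium is *silent* if, almost surely, no packet is ever sent.

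Let $J^{\rm nc}$ be the cost under silence. Let $J_k^{\rm free}$ be the cost when communication is free and paired agents always exchange all samples that they hold. By induction on time, the record of an agent under any protocol is a function of the pairings, the coins, and the samples that it would hold under this full exchange. Hence $J_k\ge J_k^{\rm free}$ under every protocol.

### B. The Critical Cost

Our main result is the following.

**Theorem 1 (Critical cost).** *Consider the model of Sec. II and let*

$$\gamma\triangleq\frac{c}{\sigma^2\min\{M,h\}}.$$

*(a) If $c>\sigma^2\min\{6\delta h,\ 14N^4M\}$, then every equilibrium under every packet rule is silent.*

*(b) Let $M\ge2$ and $\delta\ge1/2$. There are constants $\gamma_0>0$ and $C$, depending only on $N$ and $p$, such that for $\gamma\le\gamma_0$, Algorithm 1 below is a non-silent equilibrium and*

$$J_k\le(1+C\sqrt\gamma)\,J_k^{\rm free}\quad\text{for every agent }k.\tag{4}$$

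The bound $6\delta h\sigma^2$ does not depend on the dimension, the network, or the prior. We prove part (a) next and part (b) in Secs. IV and V.

### C. Unraveling of Cooperation

Fix an equilibrium. Let $\pi_t=\sum_k\mathbb Ea_k(t)$ be the expected number of packets at time $t$, and define

$$U_t\triangleq\sum_{s\ge t}\delta^{s-t}\pi_s,\qquad L_t\triangleq1+\log\frac{Nh\,2^{M/2}}{U_t}.$$

Since $U_t\le Nh$, we have $L_t\ge1$. The next lemma is a quantitative form of backward induction.

**Lemma 1.** *For every $t\ge1$,*

$$cU_t\le\frac{16\,\delta h}{t+1}\,U_{t+1}L_{t+1},\tag{5}$$

*where the right-hand side is zero if $U_{t+1}=0$.*

*Proof:* Let agent $k$ deviate by never transmitting from time $t$ on. This does not change what it receives up to and including time $t$. Fix $s>t$. Let $\mathcal G$ be generated by its equilibrium record at time $t$ and by its own pairings, samples, and coins during $(t,s]$. The deviating agent has access to $\mathcal G$.

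Let $B$ be the event that, in equilibrium, agent $k$ receives a packet during $(t,s]$, and let $\beta={\rm Prob}\{B\mid\mathcal G\}$. Put $g=w_{k,s}-x_{k,s}$, where $w_{k,s}$ is the equilibrium estimate. Outside $B$, the equilibrium record can be reconstructed from $\mathcal G$. Thus $g=z$ on $B^c$ for some $\mathcal G$-measurable $z$.

Let the deviating agent use the estimate $x_{k,s}+(1-\beta)z$. This estimate is also a function of the equilibrium record. By orthogonality, the error at time $s$ therefore grows by $\mathbb E\|g-(1-\beta)z\|^2$. Splitting according to $B$,

$$\begin{aligned}\mathbb E\big[\|g-(1-\beta)z\|^2\mid\mathcal G\big]&\le(1-\beta)\beta^2\|z\|^2+2\,\mathbb E[\mathbf 1_B\|g\|^2\mid\mathcal G]+2\beta(1-\beta)^2\|z\|^2\\&\le2\,\mathbb E[\phi\|g\|^2\mid\mathcal G],\end{aligned}$$

where $\phi=\mathbf 1_B+\beta\mathbf 1_{B^c}\in[0,1]$ and $\mathbb E\phi\le2\,{\rm Prob}\{B\}$.

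The variable $\phi$ is a function of the equilibrium record, and $g$ is the conditional mean of $w^o-x_{k,s}$ given that record. Jensen's inequality gives $\mathbb E\phi\|g\|^2\le\mathbb E[\phi\chi]/(t+1)$, where $\chi=(\nu+s)\|w^o-x_{k,s}\|^2$ is chi-square with $M$ degrees of freedom. For any $y\ge0$, we have $\phi\chi\le y\phi+4e^{(\chi-y)/4}$, and $\mathbb Ee^{\chi/4}=2^{M/2}$. The error at time $s$ thus grows by at most

$$\frac{4y\,{\rm Prob}\{B\}+8\cdot2^{M/2}e^{-y/4}}{t+1}.$$

Each packet has one recipient, so the sum of ${\rm Prob}\{B\}$ over $k$ is at most $\pi_{t+1}+\dots+\pi_s$. No agent gains from its deviation. Summing over $k$ and $s$, we obtain

$$cU_t\le\frac{\delta h}{t+1}\big(4yU_{t+1}+8N2^{M/2}e^{-y/4}\big).$$

Choose $y=4(L_{t+1}-1)$, or let $y\to\infty$ if $U_{t+1}=0$. ∎

**Theorem 2 (Limiting behavior of cooperation).** *Consider a non-silent equilibrium under any packet rule, and let $b=16\delta h\sigma^2/c$. Then:*

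*(i) $U_t>0$ for all $t$, and $b\ge e$.*

*(ii) All limit points of $t^{-1}\log(1/U_t)$ lie in $[\lambda_-,\lambda_+]$, where $0<\lambda_-\le\lambda_+$ are the roots of $e^\lambda=b\lambda$.*

*(iii) Some action $a_k(t)$ is not independent of the data.*

*Proof:* If some $U_t$ were zero, (5) would give $U_1=0$, and the equilibrium would be silent. Hence $\lambda_t\triangleq L_t/t$ is finite and positive. Taking logarithms in (5),

$$t(\lambda_{t+1}-\lambda_t)\le f(\lambda_{t+1}),\qquad f(\lambda)\triangleq\log(b\lambda)-\lambda\le\log b-1.\tag{6}$$

If $b<e$, the divergence of $\sum1/t$ would make $\lambda_t$ negative. This proves (i).

The function $f$ is concave and is negative outside $[\lambda_-,\lambda_+]$. Fix $\lambda'>\lambda_+$. Whenever $\lambda_{t+1}\ge\lambda'$, (6) gives $\lambda_{t+1}\le\lambda_t-|f(\lambda')|/t$. The sequence can therefore neither enter $[\lambda',\infty)$ from below nor remain there forever.

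Next, let $t\ge1/\lambda_-$. The map $\lambda\mapsto\lambda-f(\lambda)/t$ increases on $[\lambda_-,\infty)$, so $\lambda_{t+1}\ge\lambda_-$ implies $\lambda_t\ge\lambda_-$. If $\lambda_t<\lambda_-$, the sequence would therefore stay below $\lambda_-$. It would then fall by at least $|f(\lambda_t)|/s$ at every step $s\ge t$ and become negative. This proves (ii).

Finally, suppose that $a_k(t)$ is independent of the data. On the event $a_k(t)=1$, agent $k$ can stop transmitting forever and use $x_{k,s}$. Conditionally on this event, it saves at least $c$ and loses at most $Mh/t$. If all actions were independent of the data, we would get $U_t=0$ for $t>Mh/c$, contrary to (i). ∎

Since $16/6<e$, part (i) gives the first bound in Theorem 1(a). The second bound is the following.

**Lemma 2.** *If $c>14N^4M\sigma^2$, then every equilibrium is silent.*

*Proof:* See Appendix A. ∎

These proofs use only deviations to silence. They therefore also apply when agents may choose the content of their packets.

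## IV. Reputation Protocol Design

Theorem 2 rules out a fixed schedule, any scheme with a positive steady-state cooperation rate, and a random last round drawn independently of the data. We now design a protocol that avoids these obstacles. Let $M\ge2$ and $\delta\ge1/2$, and set

$$\Lambda=\log\frac1\gamma,\qquad\eta=16N\sqrt{\gamma/p},\qquad\varepsilon=\frac{p}{2500N^2},\qquad G=\Big\lceil h+\frac2\varepsilon\Big\rceil,$$

$$m=\lfloor M/2\rfloor,\qquad\alpha^2=\frac{\varepsilon}{\max\{M,G\}},\qquad R=\frac{\sqrt{m/2}}{\alpha}.$$

Define the exchange times by $t_1=1$ and $t_{n+1}=t_n+\lceil\eta t_n\rceil$, stopping at the first time $T=t_{\bar n}$ with $T\ge h\Lambda$. Let $S=T+G$. For small enough $\gamma_0$,

$$\eta\le\eta\Lambda\le\tfrac12,\qquad h\le G\le T\le2h\Lambda,\qquad G\le Ch.\tag{7}$$

We also use $1/4\le\delta^h\le1/e$, which implies $\sum_{s=0}^G\delta^s\ge h/2$.

### A. Sharing Phase

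Each link carries one reputation bit, kept by its two endpoints. The link is initially *good*. It is *lost* forever as soon as an endpoint omits a required transmission. At each exchange time, two agents paired over a good link are required to send each other all samples that they hold, labeled by agent and time. Packets that are not required are empty and are ignored.

### B. Closing Phase

Suppose that agents $k$ and $\ell$ are paired over a good link at time $S$. The agent with the smaller index *owns* entries $1,\dots,m$, and the other owns entries $m+1,\dots,2m$.

In round $S$, each of them sends all samples that it holds, but withholds the owned entries of its own samples from $(T,S]$.

For $i\ge S$, let $\mathcal D_i$ consist of the samples held by either agent at time $T$ and the samples taken by either agent during $(T,i]$. Let $q_i=\nu+|\mathcal D_i|$, and let $\bar w_i$ be the corresponding mean in (2). For an entry $j$ owned by $k$, define

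$$\xi_i(j)\triangleq\sum_{s=T+1}^i\big[d_{k,s}(j)-\bar w_i(j)\big],\qquad r_i\triangleq(i-T)\Big(1-\frac{i-T}{q_i}\Big),\tag{8}$$

and likewise for the entries owned by $\ell$. After round $S$, the owner of entry $j$ knows $\xi_S(j)$. It draws a secret bias $Z(j)\in\{-\alpha,\alpha\}$, independently over $j$, with

$${\rm Prob}\{Z(j)=z\}=\frac{e^{-z\xi_S(j)}}{2\cosh(\alpha\xi_S(j))}.\tag{9}$$

This choice keeps the partner uncertain about the bias at the outset, even if the withheld samples are extreme.

In each round $i>S$, an agent sends its samples from $(T,i]$ with $Z(j)$ added to each entry $j$ that it owns. With probability $1/2$, decided by its fresh coin, the packet also discloses its biases.

Applying formula (8) to the biased samples yields $X_i\triangleq\xi_i+r_iZ\in\mathbb R^{2m}$. Both agents can therefore compute the state

$$Y_i\triangleq X_i-X_S.$$

The complete protocol is listed below.

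> **Algorithm 1: Reputation protocol with secret biases**
>
> **Stage 1 (Sharing).** At times $t_1,\dots,t_{\bar n}$, agents paired over a good link exchange all samples. A missing packet makes the link lost.
>
> **Stage 2 (Opening).** Agents paired over a good link at time $S$ play round $S$.
>
> **Stage 3 (Closing).** After round $i\ge S$, they play round $i+1$ if both transmitted in round $i$, no bias was disclosed, $\|Y_i\|\le R$, and they are paired again at time $i+1$. Otherwise they never transmit again.

## V. Equilibrium and Performance Analysis

We fix an agent $k$ and assume that all other agents follow Algorithm 1. The results of Sec. V-A hold however agent $k$ behaved in the sharing phase. Its choices depend only on its own record, so (2) applies to $\mathcal D_i$. It also applies conditionally on $Z$, which is computed from $\mathcal D_S$ and coins.

### A. Best Response in the Closing Phase

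**Lemma 3 (Survival).** *Suppose both agents transmit in round $i\ge S$ and $\|Y_i\|\le R$. Conditionally on the pairings, both records at time $i$, and $Z$, we have $\|Y_{i+1}\|\le R$ with probability at least $1/10$.*

*Proof:* Fix an entry. Let $e_1$ and $e_2$ be the deviations from $\bar w_i(j)$ of the next samples of its owner and of the partner. By (2), they are centered Gaussian with variances $1+1/q_i$ and covariance $1/q_i$. With $u=(i-T+1)/(q_i+2)$, the increment of $\xi_i(j)$ is $e_1-u(e_1+e_2)$. Its variance is

$$\rho=(1-u)^2+u^2+(1-2u)^2/q_i=r_{i+1}-r_i.$$

Write $r_i=nn'/(n+n')$ with $n=i-T$ and $n'=q_i-n$. Both counts grow by one, and the derivative in that direction is $(n^2+n'^2)/(n+n')^2$. Hence $1/2\le\rho\le1$, and

$$D\triangleq Y_{i+1}-Y_i=\rho Z+\sqrt\rho\,g,\qquad g\sim\mathcal N(0,I_{2m}).$$

Write $Y_i=y\omega$ with $\|\omega\|=1$ and $0\le y\le R$. By Markov's inequality, the event $\{\omega^{\mathsf T}g\le-1,\ \|g\|^2\le40m\}$ has probability at least $0.15-0.05$. Our parameters satisfy $\|Z\|\le1/50$ and $R\ge50m$. On this event, $\omega^{\mathsf T}D\le-1/2$ and $\|D\|^2\le49m\le R$. Therefore $\|Y_{i+1}\|^2\le y^2-y+R\le R^2$. ∎

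The next lemma shows that the secret keeps its value while the state remains in the ball.

**Lemma 4 (Value of the secret).** *Suppose round $i>S$ is played, $\|Y_i\|\le R$, and agent $k$ receives nothing afterwards. Condition on its record at time $i$ with the partner's biases left out. Learning these biases lowers its expected estimation cost, discounted to time $i$, by at least*

$$V\triangleq\frac{m\alpha^2G^2h}{1080N^2T^2}\ge\frac{\min\{M,h\}}{C\Lambda^2}.\tag{10}$$

*Proof:* Fix an entry $j$ owned by the partner, and drop the index $j$. The joint density of this entry of the samples in $\mathcal D_i$ is proportional to $\exp[-\frac12(\sum d^2-q_i\bar w_i^2)]$. Hold the biased samples fixed and regard the logarithm of this density as a function of the bias $z$. Its derivative is $X_i-r_iz$. Multiplying by (9), with $\xi_S=X_S-r_Sz$ and $z^2=\alpha^2$, shows that the posterior of $Z$ is proportional to

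$$\frac{e^{zY_i}}{\cosh(\alpha(X_S-r_Sz))}.\tag{11}$$

Since $\log\cosh$ is 1-Lipschitz, half the posterior log-odds differs from $\alpha Y_i$ by at most $\alpha^2r_S\le\alpha^2G\le\varepsilon$.

Now let agent $k$ take $s\le G$ further samples, and put $n=i-T$. The pooled mean moves by a centered Gaussian variable of variance $1/q_i-1/(q_i+s)$. In (11), $Y_i$ is therefore replaced by $Y_i+\rho'Z+\sqrt{\rho'}g$, where $g$ is standard normal and

$$\rho'=n^2\Big(\frac1{q_i}-\frac1{q_i+s}\Big)\le G.$$

If $|\alpha Y_i|\le1$ and $|g|\le1$, half the log-odds is at most $2$ in absolute value. The posterior variance of $Z$ is then at least $\alpha^2/\cosh^22$. Thus its expectation is at least $\alpha^2/30$ whenever $|\alpha Y_i|\le1$.

Given $Z$, the posterior mean of this entry of $w^o$ is a known quantity minus $Zn/(q_i+s)$. Since $n\ge G$,

$$\frac n{q_i+s}\ge\frac n{1+NT+3n}\ge\frac G{3NT}.$$

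Knowing $Z$ therefore lowers the expected error in this entry at time $i+s$ by at least $\alpha^2G^2/(270N^2T^2)$, provided that $|\alpha Y_i|\le1$.

Because $\|\alpha Y_i\|^2\le m/2$, at least $m/2$ of the partner's entries satisfy this condition. Summing over these entries and over $0\le s\le G$ gives $V$. The inequality in (10) follows from (7). ∎

**Lemma 5.** *For small enough $\gamma_0$, it is optimal for agent $k$ to transmit in every round of the closing phase.*

*Proof:* Consider the play in which agent $k$ complies in the closing phase. Let $A_i$ be its expected estimation cost from time $i$ on, discounted to $i$ and conditioned on its record, if it were to receive nothing after time $i$. Let $A_i^-$ be the same quantity without the packet of time $i$, and put $\Delta_i=A_i^--A_i$. Then $\Delta_i=0$ unless round $i$ is played.

Given the record at time $i$, $A_i$ is the expected current error plus the expectation of $\delta A_{i+1}^-$. Iterating, and using $\mathbb EA_s\le Mh$, the estimation cost of compliance from time $i$ on has the same conditional mean as $A_i-\sum_{s>i}\delta^{s-i}\Delta_s$.

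An agent that is first silent in round $\vartheta$ receives the packet of that round and nothing later. Its cost therefore exceeds the cost of compliance by

$$\mathbb E\sum_{i\ge\vartheta}\delta^i\,\mathbf 1\{\text{round $i$ is played}\}\,(\delta\Delta_{i+1}-c).\tag{12}$$

Condition on the record of agent $k$ when it selects its action in round $i$. Consider the following five events in turn:

- no bias is disclosed in round $i$;
- $\|Y_i\|\le R$;
- the two agents are paired at time $i+1$;
- $\|Y_{i+1}\|\le R$;
- the partner discloses its biases in round $i+1$.

By Lemma 3, they all occur with probability at least $\frac14\cdot\frac1{10}\cdot p\cdot\frac1{10}\cdot\frac12=p/800$.

Split $\Delta_{i+1}$ into the effect of the biased samples and the further effect of the disclosure. Additional information cannot raise the expected error, so both parts have nonnegative conditional mean. By Lemma 4, the second part has conditional mean at least $pV/800$. Thus every term in (12) has nonnegative expectation if $c\le pV/1600$. This holds for small $\gamma$, because $c/V\le C\gamma\Lambda^2$. ∎

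### B. Best Response in the Sharing Phase

We may now assume that agent $k$ complies in the closing phase and sends no packet that is not required. A lapse in the sharing phase changes the information with which it enters the closing phase, and we must bound this side effect.

Let $Q_i(j)$ be $\nu$ plus the number of samples whose entry $j$ is held by agent $k$ at time $i$. In this count, biased entries are included, but samples taken by other agents after time $S$ are not. The counts are determined by the pairings and by the actions of agent $k$ up to time $T$. Define the *reference error*

$$E_i\triangleq\sum_{j=1}^M\frac1{Q_i(j)}.$$

By (2), it equals the conditional mean-square error for $i<S$. Put $W=MGh/T^2$.

**Lemma 6.** *Condition on the pairings and on the record of agent $k$ at time $T$. Its expected total cost from time $S$ on differs from $\sum_{i\ge S}\delta^iE_i$ by at most $\delta^S(\varepsilon W+3c)$.*

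*Proof:* Let $S+\Gamma$ be the first time after $S$ at which the partner's coin calls for disclosure. Then $\mathbb E\Gamma=2$ and at most $1+\Gamma$ rounds are played. The expected communication cost is therefore at most $3c\delta^S$. The reference error is exact at time $S$, and at all times if round $S+1$ is not played. Suppose that this round is played.

For the upper bound, let the agent apply (2) to the counted samples as though they were unbiased. Each entry of its estimate is then shifted by at most $\alpha G/T$. The shift is a function of $Z$, so it is orthogonal to the error of the unshifted estimate. The added cost is at most $\delta^SMh\alpha^2G^2/T^2\le\delta^S\varepsilon W$.

For the lower bound, give the agent, from time $S+1$ on, all coins and the partner's true samples up to time $S+\Gamma$. This determines its record and raises each count by $\Gamma$. Since $Q_i(j)\ge T$, the expected gain is at most $2\delta^SMh/T^2\le\delta^S\varepsilon W$. ∎

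We now compare an arbitrary behavior in the sharing phase with compliance, on the same realization of pairings, coins, and data. By induction on time, a deviation can only shrink the set of samples held by each agent. It therefore never lowers $E_i$.

Let $P_n$ be the probability that agent $k$ has lost a link by the end of time $t_n$. Its expected saving at time $t_n$ is at most $c\,\delta^{t_n}P_n$. At the next exchange time, or at time $S$ if $n=\bar n$, it is paired over a lost link with probability at least $pP_n$. We bound the resulting loss in two cases.

*Case $n<\bar n$.* Let $g_n=t_{n+1}-t_n$, so that $\eta t_n\le g_n\le\min\{t_n,h\}$. The agent misses the partner's $g_n$ newest samples. It cannot obtain them during the $g_n$ instants starting at $t_{n+1}$, because no further exchange occurs in that period. At these instants, all counts are at most $4Nt_n$, and $\delta^i\ge\delta^{t_n}/16$. The discounted reference error thus grows by at least

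$$\frac{\delta^{t_n}}{16}\cdot\frac{Mg_n^2}{16N^2t_n^2}\ge\delta^{t_n}\frac{M\eta^2}{256N^2}=\delta^{t_n}\frac{M\gamma}p\ge\delta^{t_n}\frac cp.$$

In expectation, this cancels the saving at time $t_n$.

*Case $n=\bar n$.* The agent misses, forever, at least $M/2$ entries of each of the partner's $G$ newest samples. During $[S,S+G]$, all counts are at most $4NT$. The discounted reference error thus grows by at least $\delta^SW/(64N^2)$.

The time intervals used for different $n$ are disjoint. If no link is lost by time $T$, the two plays coincide. The opposite event has probability $P_{\bar n}$. It is determined by the record at time $T$ in either play, since the plays agree until the first lapse. Applying Lemma 6 to both plays on this event, we find that the deviation raises $J_k$ by at least

$$P_{\bar n}\,\delta^S\Big[\frac{pW}{64N^2}-2\varepsilon W-6c-c\,\delta^{-G}\Big].\tag{13}$$

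Here $2\varepsilon\le p/(128N^2)$, $W\ge M/(4\Lambda^2)$, $\delta^{-G}\le C$, and $c\le\gamma M$. Since $\gamma\Lambda^2\to0$ as $\gamma\to0$, expression (13) is nonnegative for small $\gamma_0$. Hence Algorithm 1 is an equilibrium.

### C. Expected Individual Cost

It remains to prove (4). Since $\sum_{i\ge1}\delta^i/i=\log h$,

$$J_k^{\rm free}\ge\sum_{i\ge1}\frac{\delta^iM}{\nu+Ni}\ge\frac{M\log h}{N+1}.\tag{14}$$

Every instant $i\le\min\{T,1/\eta\}$ is an exchange time, so the error at these instants is the same as under free communication.

For $1/\eta<i\le T$, every gap between exchanges that starts by time $i$ has length at most $2\eta i$. Fix another agent and a path from it to $k$. Scan the exchange times backwards from $i$, looking for pairings along the edges of this path in reverse order. On average, at most $N/p$ exchange times are scanned. Agent $k$ therefore lacks at most $2N^2\eta i/p$ of the $Ni$ samples on average. All counts are at least $i$, so its error exceeds $M/(\nu+Ni)$ by at most $CM\eta/i$.

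For $i>T$, the error is at most $M/i$, and $\sum_{i>T}\delta^i/i\le\delta^T\log h\le\gamma\log h$.

Finally, put $t_0=0$. The sum of $1/i$ over each interval $(t_{n-1},t_n]$ is at least $\eta/2$, so $\sum_n\delta^{t_n}\le(2/\eta)\log h$. Collecting terms,

$$J_k-J_k^{\rm free}\le\Big(CM\eta+M\gamma+\frac{2c}\eta\Big)\log h+3c\le C\sqrt\gamma\,M\log h.\tag{15}$$

Together with (14), this completes the proof of Theorem 1. ∎

For comparison, consider obedient agents and let $c\le M\sigma^2$. They can run Stage 1 forever with $\eta=\sqrt{c/(M\sigma^2)}$. The same calculation bounds their cost by $(1+C\eta)J_k^{\rm free}$. With gaps of length one, it also gives $J_k^{\rm free}=M\sigma^2[N^{-1}\log h+O(1)]$, whereas $J^{\rm nc}=M\sigma^2[\log h+O(1)]$. Consequently, in the high-dimensional range

$$6h\sigma^2\le c\ll M\sigma^2,$$

obedient agents obtain nearly the full gain from cooperation, which approaches a factor of $N$ for large $h$. Self-interested agents obtain none of it under any protocol.

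## VI. Conclusion

We studied fully rational agents that learn a fixed Gaussian target and pay for each packet. For $M\ge2$ and $\delta\ge1/2$, depreciation destroys cooperation precisely above a cost of order $\sigma^2\min\{M,1/(1-\delta)\}$. Well below this cost, one reputation bit per link and a closing exchange of secretly biased data support nearly optimal learning as an exact Nash equilibrium.

The constants are conservative. The construction relies on Assumption 1, including for the disclosure coin, and on the action being selected before the current sample and coin are seen. We have not determined whether cooperation remains possible with falsifiable packets, with random regressors, or when $M=1$.

## Appendix A: Proof of Lemma 2

We show that an agent that never transmits loses only a bounded amount for each packet sent in equilibrium.

**Marks.** Let $\mathcal A_t$ be generated by all pairings and coins, at all times, and by all samples up to time $t$. Let $s_\ell$ be the time at which agent $\ell$ would first transmit if it never received a packet. Call a time a *mark* if some packet is sent then or if it equals some $s_\ell$. List the marks as $\tau_1<\tau_2<\cdots$. They are stopping times of $\mathcal A_t$.

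Fix $H\ge1$ and put $K=\pi_1+\dots+\pi_H$. If $s_\ell\le H$, then some packet is sent by time $H$. Hence

$${\rm Prob}\{s_\ell\le H\}\le K,\qquad\sum_{n\ge1}{\rm Prob}\{\tau_n\le H\}\le(N+1)K.\tag{16}$$

Fix an agent $k$. Let $\hat w_t$ be the conditional mean of $w^o$ given all pairings and coins, the samples of $k$ up to $t$, the marks up to $t$, and all samples up to the last of these marks. This information determines the record of $k$ and the events $\{s_\ell\le t\}$. For $t\ge\tau_n$, let $y_t^n$ be the mean in (2) computed from all samples up to $\tau_n$ and the samples of $k$ up to $t$.

**The deviation.** Put $b_t^k=x_{k,t}$. For $\ell\ne k$, let $b_t^\ell$ be the arithmetic mean of the samples of agent $k$ up to time $t$.

Let agent $k$ never transmit. It uses its equilibrium estimate before the time $\hat s$ at which it would first have transmitted. If it received nothing before $\hat s$, then $\hat s=s_k$, and it uses $x_{k,t}$ from then on. Otherwise, $s_\ell<\hat s$ for some $\ell\ne k$, and it uses the arithmetic mean.

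This estimate is a function of the equilibrium record. By orthogonality and Jensen's inequality, the error at time $t$ grows by at most

$$\sum_\ell\mathbb E\big[\mathbf 1\{s_\ell\le t\}\|b_t^\ell-\hat w_t\|^2\big]=\sum_\ell\mathbb E\big[\mathbf 1\{s_\ell\le t\}\big(\|w^o-b_t^\ell\|^2-\|w^o-\hat w_t\|^2\big)\big].\tag{17}$$

Fix $\ell$. On the event that $s_\ell=\tau_{n'}$ and $\tau_n\le t<\tau_{n+1}$, we telescope the difference in (17) along the sequence

$$b_t^\ell,\ \ y_t^{n'},\ \ y_t^{n'+1},\ \dots,\ y_t^n,\ \ \hat w_t.$$

We bound the sum over $t\le H$ of each kind of step.

**A replacement inequality.** Let $\tau\ge1$ be a stopping time and let $\beta'=\nu+N\tau$. Suppose that $b_\tau$ and $\beta\in[\tau,\beta']$ are $\mathcal A_\tau$-measurable, and that

$$b_t=\frac{\beta b_\tau+\sum_{\tau<s\le t}d_{k,s}}{\beta+t-\tau}.$$

Let $y_t$ be the conditional mean of $w^o$ given $\mathcal A_\tau$ and the samples of $k$ up to $t$. Put $F=\mathbb E[\|w^o-b_\tau\|^2\mid\mathcal A_\tau]$ and $u=t-\tau$. Then

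$$0\le\mathbb E\big[\|w^o-b_t\|^2-\|w^o-y_t\|^2\mid\mathcal A_\tau\big]=\frac{\beta^2F+Mu}{(\beta+u)^2}-\frac M{\beta'+u}\le\frac{\beta^2F+M(\beta'-\beta)}{(\beta+u)^2}.$$

Since $\sum_{u\ge0}(\beta+u)^{-2}\le2/\beta$ and $\beta'\le(N+1)\beta$, the sum over $t\ge\tau$ is at most

$$2\beta F+2NM.\tag{18}$$

**The first step.** Take $\tau=s_\ell$ and $b=b^\ell$. We claim that $\mathbb E[\mathbf 1\{\tau\le H\}\beta F]=M\,{\rm Prob}\{\tau\le H\}$. For $\ell=k$, this follows from (2), because $s_k$ depends on the data only through the past samples of $k$. For $\ell\ne k$, it holds because $s_\ell$ is independent of the noise of $k$. By (16) and (18), the first step contributes at most $3NMK$.

**The intermediate steps.** Condition on $\mathcal A_{\tau_n}$, with $\tau_n\le H$, and take $\tau=\tau_{n+1}$ and $b=y^n$. For each agent $\ell'$, let $\tau^{\ell'}$ be the first time after $\tau_n$ that equals $s_{\ell'}$ or at which $\ell'$ would transmit if it received nothing after $\tau_n$. Then $\tau_{n+1}=\min_{\ell'}\tau^{\ell'}$, and $\tau^{\ell'}$ is a stopping time for the later samples of $\ell'$ alone.

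Put $\beta_t=\nu+N\tau_n+t-\tau_n$, and evaluate $\beta_t\|w^o-y_t^n\|^2$ at $t=\tau^{\ell'}$, counting it as zero if $\tau^{\ell'}>H$. For $\ell'=k$, its mean is at most $M$ by (2). For $\ell'\ne k$, we first average over the later noise of $k$, which is independent of $w^o$ and $\tau^{\ell'}$. This leaves at most $\beta_{\tau_n}\|w^o-y_{\tau_n}^n\|^2+M$, whose mean is $2M$.

Summing over $\ell'$, the mean of $\mathbf 1\{\tau\le H\}\beta F$ is at most $2NM$. By (18), the step from $y^n$ to $y^{n+1}$ contributes at most $6NM\,{\rm Prob}\{\tau_n\le H\}$.

**The last step.** This step measures what can be learned from the absence of a new mark. Condition again on $\mathcal A_{\tau_n}$. Let $\mathcal H_t$ be generated by $\mathcal A_{\tau_n}$ and the samples of $k$ up to $t$, and put

$$z_t={\rm Prob}\{\tau_{n+1}>t\mid\mathcal H_t\},\qquad z_t'={\rm Prob}\{\tau_{n+1}>t\mid\mathcal H_{t+1}\}\ge z_{t+1}.$$

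Let $\mu_t=\mathbb E[w^o\mid\mathcal H_t,\ \tau_{n+1}>t]-y_t^n$. On the event $\tau_n\le t<\tau_{n+1}$, we have $\hat w_t=y_t^n+\mu_t$. The step therefore contributes $\mathbb E[z_t\|\mu_t\|^2]$ at time $t$.

Given $\mathcal H_t$, the sample $d_{k,t+1}$ is Gaussian with mean $y_t^n$ and covariance at most $2I$. Conditioning further on $\tau_{n+1}>t$ multiplies its density by $z_t'/z_t$ and shifts its mean by $\mu_t$. The Gibbs variational inequality with a linear test function shows that such a shift requires a relative entropy of at least $\|\mu_t\|^2/4$. The function $\psi(z)=z\log z-z$ decreases on $[0,1]$, so

$$z_t\|\mu_t\|^2\le4\,\mathbb E[\psi(z_t')-\psi(z_t)\mid\mathcal H_t]\le4\,\mathbb E[\psi(z_{t+1})-\psi(z_t)\mid\mathcal H_t].$$

Since $-1\le\psi\le0$, the sum over $t$ has mean at most $4$. The last step thus contributes at most $4\,{\rm Prob}\{\tau_n\le H\}$ for each $n$.

**Summation.** By (16), the total for each pair $(k,\ell)$ is at most

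$$\big[3NM+(6NM+4)(N+1)\big]K\le14N^2MK.$$

The added errors of the $N$ deviations up to time $H$ therefore sum to at most $14N^4M(\pi_1+\dots+\pi_H)$. Multiply by $(1-\delta)\delta^H$ and sum over $H$. Since none of the deviations is profitable,

$$c\sum_{t\ge1}\delta^t\pi_t\le14N^4M\sum_{t\ge1}\delta^t\pi_t.$$

If $c>14N^4M$, then every $\pi_t$ is zero. ∎
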